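# A universally optimal approximation algorithm for maximizing a DR-submodular function over a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. (2022) asked for the best ratio that sub-exponential time permits when a non-monotone DR-submodular function is maximized over a convex set. The answer depends on the class of feasible sets, and it has been found one class at a time. We attach a number $\gamma(P)$ to every convex set $P\subseteq[0,1]^n$. For each fixed $\varepsilon>0$, we give one deterministic polynomial-time algorithm with ratio $\gamma(P)-\varepsilon$ on every $P$, which it accesses only by linear optimization. The ratio $\gamma(P)+\varepsilon$ requires exponentially many queries on the refinements of $P$. The algorithm is therefore optimal, up to $\varepsilon$, on every class of convex sets closed under refinement. The same holds on every class of $0/1$ polytopes closed under Cartesian powers. On all these classes, sub-exponential time gives the same approximation threshold as polynomial time.

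## 1 Introduction

We study the problem
$$\mathrm{OPT}=\max_{x\in P}F(x)$$
under three assumptions.

(i) $P\subseteq[0,1]^n$ is nonempty, compact and convex. No coordinate is identically $0$ or identically $1$ on $P$. Such coordinates can be detected and removed, so this loses no generality.

(ii) $F:[0,1]^n\to\mathbb R_+$ is continuously differentiable and DR-submodular:
$$x\le y\ \Longrightarrow\ \nabla F(x)\ge\nabla F(y).$$

(iii) Oracles return $F$ and $\nabla F$ at any point of the cube, and maximize any linear function over $P$. Real arithmetic has unit cost.

Vondrák (2013) showed that no constant ratio is possible for all $P$. Put
$$\kappa^-=1-\min_{x\in P}\|x\|_\infty,\qquad \kappa^+=\max_{x\in P}\min_i x_i .$$
Dürr et al. (2020) obtained the ratio $\kappa^-/(3\sqrt3)$ in sub-exponential time. Du et al. (2022) improved it to $\kappa^-/4$, and asked whether sub-exponential time allows more. Du (2022) reached $\kappa^-/4$ in polynomial time, and Mualem and Feldman (2023) proved it optimal when only $\kappa^-$ is known.

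Particular classes allow much more. For down-closed sets, the ratio rose from $1/e$ (Feldman et al., 2011) through $0.401$ (Buchbinder and Feldman, 2024) and $4/9$ (Aggarwal and Lu, 2026) to $2\sqrt3-3$ (Aggarwal and Du, 2026). Chen et al. (2026) then characterized the optimal constant $\chi$.

We treat all convex sets at once. Following Chen et al. (2026), call a nonnegative $C^2$ DR-submodular function $J(u,v)$ on $[0,1]^{2n}$ a *test at* $p\in(0,1)^n$ if
$$(1-p_i)\,J_{u_i}(x,x)=p_i\,J_{v_i}(x,x)\qquad\text{for all } i \text{ and all } x\in[0,1]^n. \tag{1}$$
Subscripts denote partial derivatives. The *first-order symmetry gap* of $P$ is
$$\gamma(P)=\inf\Big\{\frac{\max_{x\in P}J(x,x)}{J(\mathbf 1,\mathbf 0)}:\ p\in P\cap(0,1)^n,\ J\text{ a test at }p,\ J(\mathbf 1,\mathbf 0)>0\Big\}. \tag{2}$$
Our main result, Theorem 1, is an algorithm that runs in time $O_\varepsilon(n^{O(1)})$ and returns $x\in P$ with
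$$F(x)\ge(\gamma(P)-\varepsilon)\,\mathrm{OPT}. \tag{3}$$

The *refinement* $P^{[N]}$ consists of the matrices in $[0,1]^{n\times N}$ whose vector of row averages lies in $P$ (Vondrák, 2013). Theorem 2 shows that beating $\gamma(P)$ by a constant on $P^{[N]}$ takes $e^{\Omega(N)}$ queries. If $P$ has $0/1$ vertices, this already holds on the power $P^N$. So a class $\mathcal C$ closed under the relevant operation has the sharp threshold
$$\gamma(\mathcal C)=\inf_{P\in\mathcal C}\gamma(P),$$
and one algorithm approaches it without being told the class.

The thresholds $\kappa^-/4$ and $\chi$ are two cases. Other classes covered include:

- polytopes cut from the cube by $k$ linear inequalities of arbitrary signs;
- order polytopes;
- perfect matching polytopes of $d$-regular bipartite graphs;
- matroid base polytopes with fractional packing number at least $\nu$;
- the refinements of any single convex set.

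The statement is an oracle-model analogue of the theorem of Raghavendra (2008) on constraint satisfaction.

Several ingredients come from earlier work. Affine comparison inequalities were combined with online linear optimization by Pedramfar and Aggarwal (2024) and in the recent papers above. Chen et al. (2026) found the duality between such inequalities and tests. They also separated large from small coordinates by omitting an intermediate range. The lower bound adapts their argument and Vondrák's.

For a down-closed set, the candidate solutions at a point $p$ can be taken from the box $[\mathbf 0,p]$, whatever $P$ is. In general they may lie anywhere in $P$, and averaging a feasible point over blocks of coordinates destroys feasibility. Our first new step is a regularity lemma for convex sets, proved by an energy increment as in Frieze and Kannan (1999). It reduces $P$ to finitely many models of bounded size. The second is a construction that turns obstructions in these models back into a test for $P$ itself.

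Section 2 presents and analyzes the algorithm. Section 3 proves the lower bound, and Section 4 concludes.

## 2 The algorithm

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and put $\beta=\varepsilon^2/4$ and $C=30/\varepsilon^2$. The notation $O(\varepsilon)$ hides absolute constants.

**Algorithm 1.**

1. Normalize the instance (Lemma 5).
2. For $\tau=1,\dots,H$, where $H=O_\varepsilon(n^8)$:
   - Receive $p^\tau\in P$ from the online Frank-Wolfe method (Lemma 2).
   - Build the models at $p^\tau$ (Section 2.1.4), and select the model $M$ with the largest score $\alpha(M)$.
   - Use the certificate of $M$ to compute $x^\tau\in P$ and a vector $g^\tau$ (Lemma 9).
   - Pass the linear payoff $g^\tau$ to the online method.
3. Return the best $x^\tau$, mapped back to the original instance.

Two remarks explain the design.

(1) The models come from a finite list that depends only on $\varepsilon$. Their scores and certificates form a fixed table.

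(2) The algorithm never computes $\gamma(P)$. If all the models at $p^\tau$ had low scores, they would combine into a test contradicting (2).

### 2.1 Analysis

#### 2.1.1 Four lemmas

A continuous function on a box is called *DR* if it is submodular and concave in each coordinate. For $C^1$ functions this is condition (ii), and for $C^2$ functions it says that all Hessian entries are nonpositive. A $C^2$ function is *strictly DR* if they are all negative. DR functions are concave along nonnegative directions. They remain DR after composition with an affine map whose linear part is nonnegative. We write $z=z^+-z^-$ for the positive and negative parts of a vector, and $b_i=\max_{x\in P}x_i$.

The first lemma collects standard bounds.

**Lemma 1.** *Let $G$ be nonnegative and DR on a box containing $x$ and $y$.*

*(a) $G((1-\theta)x+\theta y)\ge(1-\theta)^2G(x)$ for $\theta\in[0,1]$.*

*(b) If the box is the unit cube and $x\le y$, then $G(y)\ge(1-\|y\|_\infty)G(x)$.*

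*(c) If $G$ is $C^1$, $t>0$ and $x+t\mathbf 1$ is in the box, then $\|\nabla G(x)^-\|_1\le G(x)/t$.*

*Proof.* For (a), move by $-\theta(x-y)^+$ and then by $\theta(y-x)^+$. Each move is a fraction $\theta$ of a monotone segment in the box, so it retains a factor $1-\theta$. For (b), use the segment from $x$ to $x+(y-x)/\|y\|_\infty$. For (c), raise by $t$ the coordinates with negative derivative. The new value is nonnegative and at most $G(x)-t\|\nabla G(x)^-\|_1$. ∎

The online Frank-Wolfe method (Hazan and Kale, 2012; Hazan, 2016, Chapter 7) is deterministic and makes one linear optimization per round. On a set of diameter $D_0$, with payoff vectors of norm at most $G_0$, its regret after $H$ rounds is $O(D_0G_0H^{3/4})$. Dividing coordinate $i$ by $b_i$ gives the following form.

**Lemma 2.** *Suppose that $b_i|g_i^\tau|\le G_1$ for all $i$ and $\tau$. One can choose each $p^\tau\in P$ before seeing $g^\tau$ so that, after $H=O((nG_1/\varepsilon)^4)$ rounds,*
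$$\frac1H\sum_{\tau=1}^H\langle g^\tau,o-p^\tau\rangle\le\varepsilon\qquad\text{for all }o\in P.$$

Lemma 2 also computes $\varepsilon$-saddle points of bi-affine games in which one player chooses a point of $P$. The other player best-responds, and both sequences are averaged.

The next lemma is the logarithmic cutoff of Vondrák (2013).

**Lemma 3.** *Let $G$ be strictly DR on a convex body $\Omega$. Let $\pi$ be a nonnegative matrix with no zero column, such that $\pi^2=\pi$ and $\pi\Omega\subseteq\Omega$. Suppose that $\nabla G=\nabla(G\circ\pi)$ on $\pi\Omega$. Then there are strictly DR functions, arbitrarily close to $G$ in $C^1$, that equal $G\circ\pi$ near $\pi\Omega$.*

*Proof.* The function $G\circ\pi$ is strictly DR. Put $t=\|z-\pi z\|_2$. By Taylor's theorem, $G-G\circ\pi$ is $O(t^2)$ and its gradient is $O(t)$.

Given $\eta>0$, take a smooth $\theta(t)\in[0,1]$ that vanishes for $t\le\rho$, equals $1$ for $t\ge\eta$, and satisfies $|t\theta'|,|t^2\theta''|\le\eta$. A fixed smooth step function of $\ln(t/\rho)/\ln(\eta/\rho)$ works when $\rho$ is small. The Hessian of $\theta G+(1-\theta)G\circ\pi$ is a convex combination of the two Hessians, plus $O(\eta)$. Its $C^1$ distance from $G$ is $O(\eta)$. ∎

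**Lemma 4.** $\gamma(P)\le\min\{1,\kappa^++\kappa^-\}$.

*Proof.* A constant test gives the bound $1$. By the minimax theorem, there are probability vectors $\lambda,\mu$ with $\langle\lambda,x\rangle\le\kappa^+$ and $\langle\mu,\mathbf 1-x\rangle\le\kappa^-$ on $P$. Mixing the points that attain $\kappa^+$ and $\kappa^-$ gives $p\in P$ with
$$p_i,\ 1-p_i\ \ge\ \kappa^+\kappa^-/(\kappa^++\kappa^-)>0\qquad\text{for all }i.$$
Let $\theta$ be uniform on $[0,1]$. Put $Y_i=u_i$ if $\theta\le p_i$, and $Y_i=v_i$ otherwise. Put $Y'_j=v_j$ if $\theta\le1-p_j$, and $Y'_j=u_j$ otherwise. Then $J=\mathbb E[\langle\lambda,Y\rangle\langle\mu,\mathbf 1-Y'\rangle]$ is a test at $p$. It satisfies $J(x,x)\le\kappa^+\kappa^-$ on $P$, while $J(\mathbf 1,\mathbf 0)=\sum_{i,j}\lambda_i\mu_j\min\{p_i,1-p_j\}$. ∎

#### 2.1.2 Normalizing the instance

**Lemma 5.** *To obtain the ratio $\gamma(P)-O(\varepsilon)$ on all instances, it suffices to obtain the value $\gamma(P)\mathrm{OPT}-O(\varepsilon)$ on instances with the following properties.*

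- *(N1) $\mathrm{OPT}\le1$, $F(\mathbf 0)\le C$, and $F$ is nonnegative and DR on $[0,1+\beta]^n$.*
- *(N2) Every $x\in P$ satisfies $\varepsilon b_i/(4n)\le x_i\le1-\beta$ for all $i$.*
- *(N3) A vector $w>\mathbf 0$ is known such that $\nabla F\le w$ everywhere and $\langle w,x\rangle\le C$ on $P$.*

*Proof.* Estimate $\kappa^\pm$ to within $\varepsilon$ by Lemma 2. If both estimates are below $\varepsilon$, any feasible output suffices by Lemma 4. Otherwise, after possibly reflecting $x\mapsto\mathbf 1-x$, we have a feasible $c^0\le(1-\varepsilon)\mathbf 1$. Reflection preserves $\gamma$, since $J(\mathbf 1-v,\mathbf 1-u)$ is a test at $\mathbf 1-p$.

Let $c^1$ give weight $1/2$ to $c^0$ and weight $1/(2n)$ to a maximizer of each coordinate. Then $b/(2n)\le c^1\le(1-\varepsilon/2)\mathbf 1$. Concavity along rays and Lemma 1(b) give $F(c^1)\ge\varepsilon\,\mathrm{OPT}/(4n)$. If $F(c^1)=0$, we are done. Otherwise we try $O(\log(n/\varepsilon))$ scalings of $F$, stop runs that exceed their time bound, and keep the best output. So assume that $1/2\le\mathrm{OPT}\le1$.

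Start from $z=\varepsilon c^1/4$. While some $x\in P$ has $\langle\nabla F(2z),x\rangle>16/\varepsilon^2$, add $\varepsilon x/(8n)$ to $z$. The increment is at most $z$, so each step raises $F(z)$ by more than $2/(n\varepsilon)$.

During the first $2n$ steps, $z=\theta c$ for some $\theta\le\varepsilon/2$ and some $c\in P$ with $b/(4n)\le c\le(1-\varepsilon/4)\mathbf 1$. Lemma 1(b) gives $F\le4/\varepsilon$ on $[\mathbf 0,c]$, so the loop stops in fewer than $2n$ steps. Put $w=\nabla F(2z)^++\mathbf 1/n$. Lemma 1(c) gives $\langle w,x\rangle\le16/\varepsilon^2+8/\varepsilon+1\le C$ on $P$.

Let $A(x)=(1-\varepsilon)x+\varepsilon c$. Since $2z\le\varepsilon c$, the instance $(F\circ A,A(P))$ satisfies (N1)–(N3). The map $A$ sends its feasible points into $P$. By Lemma 1(a), its optimum is at least $(1-\varepsilon)^4\mathrm{OPT}$. The same lemma, applied to $x\mapsto J(x,x)$, gives $\gamma(A(P))\ge(1-\varepsilon)^2\gamma(P)$. ∎

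We assume (N1)–(N3) through Section 2.1.6.

#### 2.1.3 Finite models

A *model* is a triple $M=(q,\hat\omega,X)$. Here $q\in[0,1)^d$, $\hat\omega\in(0,\infty)^r$, and $X$ is a nonempty finite subset of $(0,\infty)^r\times(0,1)^d$. Its functions have variables
$$(a,s,u,v)\in\Omega_R=[0,1]^r\times[0,R]^r\times[0,1]^d\times[0,1]^d .$$
If $q_k=0$, the variable $u_k$ is absent, and all terms containing $u_k$ or $u_k-v_k$ are dropped.

In the application, $u_k$ and $v_k$ describe the parts of a block inside and outside the optimum. On a block where $p$ is tiny, $a_k$ multiplies the optimum and $s_k$ multiplies $p$. Put
$$y_k=q_ku_k+(1-q_k)v_k,\qquad \sigma=\sum_k(a_k+s_k),$$
$$\pi(a,s,u,v)=(\mathbf 0,a+s,y,y),\qquad \mathbf e=(\mathbf 1,\mathbf 0,\mathbf 1,\mathbf 0).$$
A point $(\mathbf 0,s,y,y)$ is *visible*, and we identify it with $(s,y)$. The *defects* of a function $G$ at a visible point $z$ are the following linear functionals of $G$:

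- (D1) $\pm\big((1-q_k)G_{u_k}-q_kG_{v_k}\big)(z)$, for $q_k>0$;
- (D2) $(G_{a_k}-G_{s_k})(z)$;
- (D3) $G(z)-G(z+(\mathbf 1_S,\mathbf 0,\mathbf 0,\mathbf 0))$, for $S\subseteq[r]$.

For $R$ exceeding all coordinates of $X$, let $\mathcal K_R$ be the set of nonnegative $C^1$ DR functions on $\Omega_R$ with $G_{s_k}\le\hat\omega_k$ for all $k$. An *$\alpha$-certificate* consists of a finite $R$, finitely many defects $\ell_j$ and multipliers $\lambda_j\ge0$ such that
$$\alpha G(\mathbf e)\le\max_XG+\varepsilon+\sum_j\lambda_j\ell_j(G)\qquad\text{for all }G\in\mathcal K_R. \tag{4}$$
An *$\alpha$-barrier* is a nonnegative $C^2$ DR function on $\Omega_\infty$ with three properties:

- (B1) $G(\mathbf e)\ge1-\varepsilon$, and $G\le\alpha+\varepsilon$ on $X$;
- (B2) $0\le G_{a_k},G_{s_k}\le2\hat\omega_k/\varepsilon$ everywhere;
- (B3) for some $\rho>0$, $G=G\circ\pi$ wherever $\|a\|_\infty+\|u-v\|_\infty<\rho$ or $\sigma>1/\rho$.

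**Lemma 6.** *For every $\alpha\in[0,1]$, every model has an $\alpha$-certificate or an $\alpha$-barrier.*

*Proof.* Suppose there is no certificate. We choose a small $\eta$, then a large $R_0$ specified in Step 4, and then a large integer $m$. The constants $C_1$ and those in $O(\eta)$ depend only on $M$ and $\varepsilon$. Those in $O(1/m)$ may also depend on $\eta$ and $R_0$.

Take $R=m$, and list all defects at the visible points with coordinates in $\frac1m\mathbb Z$. Call these points the grid. The slack in (4) is convex in $G$ and affine in $\lambda$, and we restrict each $\lambda_j$ to the compact interval $[0,m]$. The minimax theorem (Fan, 1953) gives $G\in\mathcal K_m$ with
$$\alpha G(\mathbf e)>\max_XG+\varepsilon+m\sum_j\ell_j(G)^+ .$$
Divide by $G(\mathbf e)>\varepsilon$. Now $G(\mathbf e)=1$, $G\le\alpha$ on $X$, $G_{s_k}\le\hat\omega_k/\varepsilon$, and all grid defects are at most $1/m$.

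The defect (D2) at the origin gives $G_{a_k}\le\hat\omega_k/\varepsilon+1$ everywhere. Comparison with a point of $X$ through Lemma 1(a) bounds $G(\mathbf 0,\mathbf 0,u,v)$. Hence $G\le C_1(1+\sigma)$.

*Step 1: monotonicity in $a$.* Replace $G$ by the multilinear extension in $a$ of
$$(S,s,u,v)\mapsto\min_{S'\supseteq S}\big[G(\mathbf 1_{S'},s,u,v)+|S'|/m\big].$$
This function is jointly submodular, as one sees by taking the union and intersection of two minimizers. As a minimum of separately concave functions, it is separately concave in $(s,u,v)$. So the new $G$ is nonnegative, DR and nondecreasing in $a$. It also satisfies $G(\mathbf e)\ge1$.

The bound on (D3) at the largest grid point extends by submodularity to every point with $a=\mathbf 0$. Thus $G$ is unchanged at $a=\mathbf 0$. By concavity of the old function in $a_k$, the grid defects (D2) are now at most $2/m$.

*Step 2: smoothing and removing (D1).* Substitute $s+4\eta\mathbf 1$ for $s$. Substitute $(u+4\eta\mathbf 1)/(1+8\eta)$ for $u$, and likewise for $v$. This gives the domain a margin of $4\eta$ and preserves the bounds on (D1) and (D2).

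Convolve in $(s,u,v)$ with a smooth probability kernel of sup-norm radius $1/m$. Then average over translations by visible vectors, using a smooth probability kernel of radius $\eta$ that does not depend on $m$. The result is smooth on
$$\Omega=\{a\in[0,1]^r,\ s\ge-\eta\mathbf 1,\ u,v\in[-\eta,1+\eta]^d,\ \sigma\le R_0\}.$$
The points of $X$ are interior in $(s,u,v)$. So Lemma 1(a) gives $G\le\alpha+O(\eta)$ on $X$, and also $G(\mathbf e)\ge1-O(\eta)$.

We next bound the defects. For visible $z$, let $\Sigma(z)$ be the sum of the partial derivatives in $(s,u,v)$ before smoothing. Put
$$\mathrm{osc}(z)=\Sigma(z-\tfrac3m\mathbf 1)-\Sigma(z+\tfrac3m\mathbf 1),$$
where the shifts leave $a=\mathbf 0$. The gradient is antitone. So each of those derivatives varies by at most $\mathrm{osc}(z)$ over the points with $a=\mathbf 0$ within sup-distance $3/m$ of $z$. This neighborhood contains a grid point $z'\le z-\frac1m\mathbf 1$, and $G_{a_k}\le G_{a_k}(z')$ above $z'$. After the first convolution, (D1) and (D2) at $z$ are therefore at most $\mathrm{osc}(z)+2/m$.

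The relevant visible points lie in a bounded box at distance at least $\eta$ from the boundary. There $\Sigma$ is bounded independently of $m$, by separate concavity. The two translates of $\Sigma$ cancel outside a boundary strip, so the integral of $\mathrm{osc}$ over the box is $O(1/m)$. After the second convolution, (D2) is therefore at most $O(1/m)$. Since (D1) has both signs, the function
$$\Theta_k(s,y)=\big((1-q_k)G_{u_k}-q_kG_{v_k}\big)(\mathbf 0,s,y,y)$$
has $C^2$ norm $O(1/m)$. Moreover, $G_{s_k}\ge-O(1/m)$ on $\Omega$, because $G$ stays nonnegative and concave in $s_k$ up to $m-1$.

Replace $G$ by
$$G-\sum_k\Theta_k(s,y)(u_k-v_k)+\eta\Big(3-\exp\big(-\textstyle\sum_ka_k-2\sum_ks_k-\sum_ky_k\big)\Big).$$
Now (D1) vanishes identically. For large $m$, the last term absorbs all the $O(1/m)$ errors. Thus, on $\Omega$, the function $G$ is positive and strictly DR, its derivatives in $(a,s)$ are positive, and (D2) is negative.

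*Step 3: removing (D2).* Treat $k=1,\dots,r$ in turn. By compactness, $G_{s_k}-G_{a_k}\ge t_0$ at all visible points, for some $t_0>0$. Choose a smooth $\mu\ge0$ with $0\le\mu'\le1$ and $\mu(t)=t$ for $t\ge t_0$. Choose a smooth, concave, nondecreasing $\vartheta$ with $\vartheta(0)=0$ and $\vartheta'(0)=1$ that is constant beyond a small $\rho_k$. Add to $G$ the function
$$\vartheta(a_k)\,\mu\big((G_{s_k}-G_{a_k})|_{a_k=0}\big).$$

The Hessian entry $(a_k,a_k)$ does not increase. Let $z$ be any other variable. The entry $(a_k,z)$ is unchanged when $a_k\ge\rho_k$. Otherwise it becomes a convex combination of $G_{a_kz}$ and $G_{s_kz}$, plus an error that tends to zero with $\rho_k$. The derivative $G_{a_k}$ does not decrease. The changes in the value and in all the remaining first and second derivatives tend to zero with $\rho_k$.

So, for small $\rho_k$, the function stays positive and strictly DR, with positive derivatives in $(a,s)$. At visible points, the only first derivative that changes is $G_{a_k}$, and it becomes $G_{s_k}$.

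After these $r$ changes, $\nabla G=\nabla(G\circ\pi)$ at the visible points. Apply Lemma 3 to make $G=G\circ\pi$ near them.

*Step 4: extending to large $s$.* Restrict to $s\ge\mathbf 0$ and $u,v\in[0,1]^d$. Comparison with the origin gives
$$0\le G_{a_k},G_{s_k}\le G_{s_k}(\mathbf 0)\le\hat\omega_k/\varepsilon+O(\eta).$$
Concavity and positivity on the margin give $|G_{u_k}|,|G_{v_k}|\le G/\eta$. Put $U=G+\eta(1+\sigma)$. Enlarge $C_1$ so that $U\le C_1(1+\sigma)$ and $U_{a_k},U_{s_k}\le C_1$.

Let $q_*$ be the least positive number among $1$, the $q_k$ and the $1-q_k$. Put $\kappa=\eta^3q_*^2/C_1$. Choose a smooth, concave, nondecreasing $\Gamma$ with $\Gamma(t)=t$ on $[0,1]$ and $t|\Gamma''(t)|\le\kappa$, which is constant beyond some $t_1$. It exists because $\int_1^\infty dt/t$ diverges. Take $R_0>t_1/\eta+1$, large enough that $\Omega$ contains $X$ and $\mathbf e$. These choices do not depend on $m$. Define
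$$\hat G=\Gamma(U)+\eta(1+\sigma)\Big((d+1)^2-\big(1+\textstyle\sum_ky_k\big)^2\Big).$$
The Hessian entries of the two summands have the following upper bounds.

| Variables | First summand | Second summand |
|---|---|---|
| both in $(a,s)$ | $0$ | $0$ |
| one in $(a,s)$, one in $(u,v)$ | $\kappa C_1/\eta$ | $-2\eta q_*$ |
| both in $(u,v)$ | $\kappa C_1(1+\sigma)/\eta^2$ | $-2\eta q_*^2(1+\sigma)$ |

So $\hat G$ is DR. Its first summand is constant for $\sigma\ge t_1/\eta$. It therefore extends to $\Omega_\infty$ and satisfies (B3). Properties (B1) and (B2) hold when $\eta$ is small. ∎

The *score* $\alpha(M)$ is the largest multiple of $\varepsilon$ in $[0,1]$ that has a certificate. The value $0$ always has one. For each model, fix an $\alpha(M)$-certificate. If $\alpha(M)<1$, also fix an $(\alpha(M)+\varepsilon)$-barrier.

#### 2.1.4 Building the models at a feasible point

Put $T=4C/\varepsilon^2$. We define reciprocals of integers $\beta=\delta_1>\dots>\delta_{T+1}$ recursively below. They depend only on $\varepsilon$.

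Fix $p\in P$. Call a stage $t\le T$ *good* if
$$\sum_{i:\ \delta_{t+1}\le p_i<\delta_t}w_ip_i\le\varepsilon .$$
By (N3), at least $T/2$ stages are good. For each good stage, write $\delta=\delta_t$, $\delta'=\delta_{t+1}$ and $K=1/\delta$, and proceed as follows.

*Classes of coordinates.* Let $\bar z$ minimize $F$ over the box
$$\min\{Kp_i,1-\beta\}\le z_i\le1-\beta .$$
By separate concavity, some vertex is a minimizer. So submodular set function minimization finds $\bar z$ in strongly polynomial time (Iwata et al., 2001). Put $\nu=\nabla F(\bar z)^-$. Since $F(\bar z)\le C+CK$, Lemma 1(c) gives $\|\nu\|_1\le(C+CK)/\beta$. Split the coordinates into
$$D=\{i:p_i\ge\delta\},\qquad I=\{i\notin D:\nu_i>\varepsilon w_i/C\},\qquad B=\{i\notin D\cup I:p_i<\delta'\},$$
and the remainder $Z$. The class $I$ holds the coordinates that are small at $p$ but may damage the objective at other feasible points.

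Set $\omega_i=w_i+\nu_i$ on $D\cup I$, and $\omega_i=w_ip_i$ on $B$. We have $w(D)\le CK$, $w(I)\le C\|\nu\|_1/\varepsilon$ and $\omega(B)\le C$. So the total $\omega$-weight is at most some $W\ge C$ that depends only on $\varepsilon$ and $\delta$.

For a vector $\zeta$ on $D\cup I\cup B$, let $\iota(\zeta)$ have coordinates $\zeta_i$ on $D\cup I$, $\zeta_ip_i$ on $B$, and $0$ on $Z$. For $x\in P$, put
$$\Lambda(\zeta,x)=\sum_{i\in D\cup I}\omega_i|\zeta_i-x_i|+\sum_{i\in B}\omega_i(\zeta_i-x_i/p_i)^+ .$$
Call $\zeta$ *admissible* if it lies in $(0,1-\beta]$ on $D\cup I$ and in $(0,K]$ on $B$. We will ensure that $K\delta'\le\beta$.

**Lemma 7.** *If $\zeta$ is admissible and $x\in P$, then $F(x)\ge F(\iota(\zeta))-\Lambda(\zeta,x)-\varepsilon$.*

*Proof.* Put $z=\iota(\zeta)$. For $i\in I$ we have $\partial_iF(\bar z)<0$, so minimality forces $\bar z_i=1-\beta$. Hence $z\le\bar z$. Minimality also gives $F(x\vee\bar z)\ge F(\bar z)$. By submodularity and the gradient bounds,
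$$F(x)\ge F(x\wedge\bar z)\ge F(x\wedge z)-\langle\nu,(x-z)^+\rangle\ge F(z)-\langle w,(z-x)^+\rangle-\langle\nu,(x-z)^+\rangle .$$
The last inner product receives at most $(\varepsilon/C)\langle w,x\rangle\le\varepsilon$ from $B\cup Z$. The other losses total at most $\Lambda(\zeta,x)$. ∎

*Partitions.* Fix $h\le\varepsilon/(2KW)$ with $1/h$ a multiple of $1/\beta$. Let $[\,\cdot\,]_h$ denote rounding up to a multiple of $h$, and put $L=\lceil8W^2K^4/(h^2\varepsilon^3)\rceil$. Define $\xi(x)$ to have coordinates $x_i$ on $D\cup I$ and $\min\{x_i/p_i,K\}$ on $B$. Write $\langle\cdot,\cdot\rangle_\omega$ for the $\omega$-weighted inner product.

We construct partitions $\Pi_0,\dots,\Pi_L$ of $D\cup I\cup B$. The blocks of $\Pi_0$ are $B$ and the level sets of $[p]_h$ within $D$ and within $I$. Empty blocks are omitted.

Given $\Pi_j$, list the admissible vectors $\zeta$ that are constant on its blocks and have entries in $h\mathbb Z$. For each one, compute $x^\zeta\in P$ and a vector $\psi^\zeta$ with entries in $h\mathbb Z\cap[-1,1]$ such that
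$$\langle\psi^\zeta,\zeta-\xi(x)\rangle_\omega\ge\Lambda(\zeta,x^\zeta)-\varepsilon\qquad\text{for all }x\in P. \tag{5}$$

To do this, let $\tilde\xi$ be the linear map obtained from $\xi$ by dropping the cap $K$. Then $\Lambda(\zeta,x)$ is the maximum of $\langle\psi,\zeta-\tilde\xi(x)\rangle_\omega$ over all $\psi$ with entries in $[-1,1]$ that are nonnegative on $B$. Lemma 2 finds an $\varepsilon/2$-saddle point in polynomial time, because $b_iw_i\le C$. Replacing $\tilde\xi$ by $\xi$ cannot decrease the inner product. Rounding $\psi$ then costs at most $hKW\le\varepsilon/2$.

Let $\Pi_{j+1}$ refine $\Pi_j$ by the level sets of all the $\psi^\zeta$. Let $X_j$ consist of the listed $\zeta$ with $\Lambda(\zeta,x^\zeta)\le3\varepsilon$. Write $E_j$ for $\omega$-weighted averaging over the blocks of $\Pi_j$.

The next statement is the regularity lemma. It says that the block averages of any feasible point are nearly feasible at most levels.

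**Lemma 8.** *Every $X_j$ is nonempty. For each $x\in P$, we have $[E_j\xi(x)]_h\in X_j$ for all but at most $W^2K^2/\varepsilon^2$ levels $j<L$.*

*Proof.* Applying (5) with $x=p$ shows that $[\xi(p)]_h\in X_j$.

Write $\xi=\xi(x)$, and suppose that $\zeta=[E_j\xi]_h\notin X_j$. Then (5) gives $\langle\psi^\zeta,E_j\xi-\xi\rangle_\omega\ge2\varepsilon-hW\ge\varepsilon$. The vector $\psi^\zeta$ is constant on the blocks of $\Pi_{j+1}$, so
$$\varepsilon\le\langle\psi^\zeta,E_j\xi-E_{j+1}\xi\rangle_\omega\le\sqrt W\,\|E_{j+1}\xi-E_j\xi\|_\omega .$$
The increments $E_{j+1}\xi-E_j\xi$ are orthogonal. Their squared norms sum to at most $\|\xi\|_\omega^2\le WK^2$. ∎

*The models.* Each level $j<L$ gives a model with candidate set $X_j$.

- A block in $D$ has $q_k=[p_i]_h$.
- A block in $I$ has $q_k=0$.
- The blocks $B_1,\dots,B_r$ in $B$ have $\hat\omega_k$ equal to $\omega(B_k)$, rounded up to a multiple of $\varepsilon^2/r$.

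The number of blocks is bounded in terms of $\varepsilon$ and $\delta$ alone. So the models of stage $t$ come from a finite list that does not depend on $\delta'$ or on the instance. We can therefore choose $\delta'<\delta$ so that, for every certificate and barrier on this list,
$$\delta'\max\{R,K\}\le\beta,\qquad\delta'W\le\varepsilon^2,\qquad2\delta'(C+W+RC)\sum_j\lambda_j\le\varepsilon,\qquad2\delta'<\rho^2. \tag{6}$$
This completes the recursive definition of the $\delta_t$.

#### 2.1.5 Turning a certificate into a linear payoff

**Lemma 9.** *For each model $M$ built at $p$, one can compute in polynomial time a point $x\in P$ and a vector $g$ with $p_i|g_i|=O_\varepsilon(1)$ such that*
$$\alpha(M)F(o)\le F(x)+\langle g,o-p\rangle+O(\varepsilon)\qquad\text{for all }o\in P.$$

*Proof.* Fix $o\in P$. For $i$ in block $k$ of $D$, put $\bar o_i=q_k+(1-\varepsilon)(o_i-p_i)$. Since $p_i\le q_k\le p_i+\varepsilon\beta$, we have $\bar o_i-(1-\varepsilon)o_i\in[0,\varepsilon]$.

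Let $G(a,s,u,v)$ be the value of $F$ at the point whose coordinate $i$, lying in block $k$, is
$$\bar o_iu_k+(1-\bar o_i)v_k\ \text{ on }D,\qquad v_k\ \text{ on }I,\qquad a_ko_i+s_kp_i\ \text{ on }B.$$
The coordinates in $Z$ are $0$. By (N2), (N3) and (6), we have $G\in\mathcal K_R$. We estimate the terms of (4).

Lemma 1(a) and (N3) give
$$G(\mathbf e)\ge(1-\varepsilon)^2F(o)-\sum_{i\in I\cup Z}w_i(o_i-p_i)-\sum_{i\in I\cup Z}w_ip_i .$$
The stage is good, so the last sum is at most $\varepsilon+\delta'W\le2\varepsilon$.

At a visible point $\zeta$ we have $G(\zeta)=F(\iota(\zeta))$. Let $x$ be the best of the points $x^\zeta$ with $\zeta\in X$. Lemma 7 gives $\max_XG\le F(x)+4\varepsilon$.

Now consider a defect at a visible point $\zeta$. The point $z=\iota(\zeta)$ does not depend on $o$, and $F(z)\le C+W+RC$. By the chain rule, (D1) and (D2) equal
$$\pm(1-\varepsilon)\sum_{i\in\text{block }k}\partial_iF(z)(o_i-p_i)\qquad\text{and}\qquad\sum_{i\in B_k}\partial_iF(z)(o_i-p_i).$$
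By (N3) and Lemma 1(c), $p_i|\partial_iF(z)|=O_\varepsilon(1)$.

For (D3), restrict $o$ and $p$ to $B'=\bigcup_{k\in S}B_k$. Consider the submodular set function $f(Y)=F(z+(1-\beta)\mathbf 1_Y)-F(z)$ on $B'$. Order $B'$ by decreasing $p_i$. Let $(1-\beta)\mu_i$ be the marginal value of $i$ with respect to its predecessors.

The Lovász extension $\hat f$ is the convex closure of $f$ and the maximum of its greedy linear functions (Lovász, 1983). Separate concavity bounds $F$ from below by the multilinear extension of its vertex values, which in turn is at least their convex closure. Hence
$$F(z+o)-F(z)\ge\hat f\Big(\frac o{1-\beta}\Big)\ge\langle\mu,o\rangle,\qquad\langle\mu,p\rangle=\hat f\Big(\frac p{1-\beta}\Big)\ge-2\delta'F(z).$$
The last inequality uses $f\ge-F(z)$ and $p_i<\delta'$. So (D3) is at most $-\langle\mu,o-p\rangle+2\delta'F(z)$. Since $\mu\le w$, we also have $\sum_ip_i|\mu_i|\le2C+F(z)$.

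Substitute these estimates into (4). By (6), the constant terms from (D3) total at most $\varepsilon$. The remaining terms are linear in $o-p$, with computable coefficients that do not depend on $o$. Collect them into $g$. ∎

#### 2.1.6 Bounding the best score from below

**Lemma 10.** *The largest score $\alpha$ among the models built at $p$ satisfies $\alpha\ge\gamma(P)-O(\varepsilon)$.*

*Proof.* We may assume that $\alpha<1$, so every model has a barrier. We turn each barrier $G$ into a test at $p$, and then average the tests.

*Construction.* The test has variables $(u_i,v_i)_{i\le n}$. Put $x_i=p_iu_i+(1-p_i)v_i$. For a block $k$ in $D\cup I$, let $U_k$ and $V_k$ be the $\omega$-weighted block averages of
$$x_i+(1-\varepsilon)(1-q_k)(u_i-v_i)\qquad\text{and}\qquad x_i-(1-\varepsilon)q_k(u_i-v_i),$$
omitting $U_k$ on $I$. These expressions are convex combinations of $u_i$ and $v_i$, because $(1-\varepsilon)q_k\le p_i\le q_k$ on $D$. Moreover, $q_kU_k+(1-q_k)V_k$ is the block average of $x$.

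On $B$, put $\phi(z)=(1-e^{-\delta'z})/\delta'$ and $\tilde v_i=(1-p_i)v_i/p_i$. Define
$$A_i=\phi(1)-e^{-\delta'\tilde v_i}\,\frac{e^{-\delta'u_i}-e^{-\delta'}}{\delta'},\qquad S_i=e^{-\delta'}\phi(\tilde v_i).$$
Both are nonnegative, nondecreasing and DR in $(u_i,v_i)$. They satisfy $A_i\le1$ and $A_i+S_i=\phi(x_i/p_i)$. Set
$$a_k=\frac1{\hat\omega_k}\sum_{i\in B_k}\omega_iA_i,\qquad s_k=\frac1{\hat\omega_k}\sum_{i\in B_k}\omega_iS_i,\qquad J(u,v)=G(a,s,U,V).$$
Since $G$ is DR and nondecreasing in $(a,s)$, the chain rule shows that $J$ is DR.

*Condition (1).* When $u=v$, we have $U=V$. Concavity of $\phi$ gives $S_i\ge e^{-\delta'}(1-p_i)\phi(x_i/p_i)$, so $a_k\le2\delta'\sigma$. By (6), either $\sigma>1/\rho$ or $\|a\|_\infty<\rho$. Property (B3) now shows that $J$ depends only on $x$ near the diagonal. This implies (1).

*The value at $(\mathbf 1,\mathbf 0)$.* Here $U_k\ge1-\varepsilon$, $V_k\le\varepsilon$, $s=\mathbf 0$ and $a_k\ge(1-\delta')\omega(B_k)/\hat\omega_k$. By Lemma 1(a), (B1), (B2) and (6),
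$$J(\mathbf 1,\mathbf 0)\ge(1-\varepsilon)^3-\frac2\varepsilon\sum_k\hat\omega_k(1-a_k)\ge(1-\varepsilon)^3-\frac2\varepsilon(\varepsilon^2+\delta'C)\ge1-7\varepsilon .$$

*The values on $P$.* Fix $x\in P$. For the model at stage $t$ and level $j$, use (B2) and $\phi(z)\le\min\{z,1/\delta'\}$ to obtain
$$J(x,x)\le G(E_j\xi(x))+\frac2\varepsilon\Delta_t,\qquad\Delta_t=\sum_{i=1}^nw_i\Big(\min\Big\{x_i,\frac{p_i}{\delta_{t+1}}\Big\}-\min\Big\{x_i,\frac{p_i}{\delta_t}\Big\}\Big).$$
The sum of the $\Delta_t$ telescopes and is at most $\langle w,x\rangle\le C$. So the average of $2\Delta_t/\varepsilon$ over the good stages is at most $4C/(\varepsilon T)=\varepsilon$.

If $[E_j\xi(x)]_h\in X_j$, then $h\le\varepsilon\beta$, Lemma 1(a) and (B1) give
$$G(E_j\xi(x))\le(1-\varepsilon)^{-2}(\alpha+2\varepsilon).$$
At any other level, take a point of $X_j$. Its value is at most $2$, and it is at distance at least $h$ from the boundary of $[0,2K]^r\times[0,1]^d$. It is therefore a convex combination of $E_j\xi(x)$, with weight $h/(2K)$, and another point of this box. Lemma 1(a) gives $G(E_j\xi(x))\le8K^2/h^2$. By Lemma 8 and the choice of $L$, these levels contribute at most $\varepsilon$ to the average over $j$.

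Average the tests over the levels within each good stage, and then over the good stages. The result is a single test at $p$. Its value is at least $1-7\varepsilon$ at $(\mathbf 1,\mathbf 0)$, and at most $\alpha+O(\varepsilon)$ at $(x,x)$ for every $x\in P$. Definition (2) finishes the proof. ∎

#### 2.1.7 Approximation ratio and running time

**Theorem 1.** *For every $\varepsilon>0$ there is a deterministic algorithm that, on every instance satisfying (i)–(iii), returns $x\in P$ with*
$$F(x)\ge(\gamma(P)-\varepsilon)\,\mathrm{OPT}.$$
*It uses $O_\varepsilon(n^{O(1)})$ oracle calls and arithmetic operations, where the exponent is absolute.*

*Proof.* Consider a normalized instance with optimum $o$. Lemmas 9 and 10 give, in every round,
$$\gamma(P)F(o)\le F(x^\tau)+\langle g^\tau,o-p^\tau\rangle+O(\varepsilon).$$
By (N2), $b_i|g_i^\tau|=O_\varepsilon(n)$. So Lemma 2 applies with $H=O_\varepsilon(n^8)$. Averaging over the rounds gives
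$$\max_\tau F(x^\tau)\ge\gamma(P)\mathrm{OPT}-O(\varepsilon).$$
Each round solves $O_\varepsilon(1)$ submodular minimization problems and saddle point problems, and makes $O_\varepsilon(n)$ further queries. Apply Lemma 5 and rescale $\varepsilon$. ∎

## 3 The matching lower bound

**Theorem 2.** *For every $P$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all large $N$. No randomized algorithm making at most $e^{cN}$ value and gradient queries has expected ratio $\gamma(P)+\varepsilon$ on $P^{[N]}$, even with full knowledge of the feasible set. If $P$ is a $0/1$ polytope, the same holds on $P^N$.*

*Proof.* Take a nearly optimal test $J$ at some $p\in P$, and let $x_i=p_iu_i+(1-p_i)v_i$. Add a small multiple of $2-\exp(-\sum_ix_i)$, apply Lemma 3 with $\pi(u,v)=(x,x)$, and rescale. We obtain a nonnegative $C^2$ DR function with $J(\mathbf 1,\mathbf 0)=1$ and $J(x,x)\le\gamma(P)+\varepsilon/2$ on $P$. For some $\rho>0$, it satisfies $J(u,v)=J(x,x)$ whenever $\|u-v\|_\infty<\rho$.

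In row $i$ of an $n\times N$ matrix, we mark a uniformly random set of $q_iN$ entries, where $q_i=p_i+O(1/N)$.

- For $P^{[N]}$, take $q_iN=\lceil p_iN\rceil$. The matrix $Y^*$ with entries $p_i/q_i$ on the marks and $0$ elsewhere is feasible.
- For $P^N$, take $N$ vertices of $P$ with average $p+O(1/N)$. Let them be the columns of $Y^*$, in random order, and mark the ones.

For a matrix $Y$, let $x_i$ be the average of row $i$. Let $d_i$ be its marked average minus its unmarked average. Fix a small $\eta>0$ and define, with coordinatewise products,
$$F(Y)=J\big(x+(1-\eta)(\mathbf 1-p)d,\ x-(1-\eta)pd\big),\qquad F_0(Y)=J(x,x).$$
For large $N$, every argument of $J$ is a convex combination of entries of $Y$. So both functions satisfy (ii). Lemma 1(a) and continuity give $F(Y^*)\ge(1-\eta)^2-o(1)$. Every feasible $Y$ has $x\in P$, so $F_0(Y)\le\gamma(P)+\varepsilon/2$.

For fixed $Y$, the inequality of Hoeffding (1963) for sampling without replacement gives $\|d\|_\infty<\rho$ with probability $1-e^{-\Omega(N)}$. On this event, $F$ and $F_0$ agree near $Y$, so their values and gradients agree at $Y$.

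Fix the random bits of the algorithm and run it on $F_0$. Take a union bound over its queries and its output. For small $c$, with probability $1-o(1)$ the run on $F$ is identical and returns the same value. Since $J$ is bounded, the expected value on $F$ is at most $\gamma(P)+\varepsilon/2+o(1)$. For small $\eta$ and large $N$, some marking therefore violates the claimed ratio. ∎

Theorems 1 and 2 give the classification announced in the introduction.

**Corollary 1.** *Let $\mathcal C$ be a class of compact convex subsets of unit cubes that is closed under refinement, or a class of $0/1$ polytopes closed under Cartesian powers. For every fixed $\varepsilon>0$, the algorithm of Theorem 1 has ratio $\gamma(\mathcal C)-\varepsilon$ on $\mathcal C$. Any algorithm with ratio $\gamma(\mathcal C)+\varepsilon$ on $\mathcal C$ needs $2^{\Omega(n)}$ queries for infinitely many dimensions $n$.*

## 4 Conclusions

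Corollary 1 answers the question of Du et al. (2022) for all these classes simultaneously. It also measures how far their Frank-Wolfe method is from optimal. Run on an instance and on its reflection, that method has ratio $\max\{\kappa^+,\kappa^-\}/4$, up to its additive error. By Lemma 4, this is at least $\gamma(P)/8$.

The results have three limitations. The threshold is a variational formula, and we do not evaluate it in closed form. The dependence on $\varepsilon$ is enormous, and the table of certificates is shown to exist without being listed. The lower bound concerns refinements or powers of $P$. Some such enlargement is necessary, since $P$ itself may be a single point.

It remains open whether (3) can be achieved in time polynomial in both $n$ and $1/\varepsilon$. Another question is which thresholds arise when the objective may be queried only inside $P$, as in Du et al. (2022).
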